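\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\f}{\mathtt{f}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title{Discriminative aggregation needs twice the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many outputs does a continuous aggregation function need in order to tell apart all multisets of $n$ points in $\R^d$? The answer was known to lie between $nd$ and $(2n-1)d$. We prove that for every fixed $n$ it is at least $(2n-\alpha(n))d-o(d)$, where $\alpha(n)$ counts the ones in the binary expansion of $n$. The known upper bound is therefore asymptotically optimal whenever $n$ is a power of two. This remains true if the function only has to resolve differences of order $1/\log^2 n$. We also give an explicit bound that exceeds $nd$ for all $n\ge2$ and $d\ge3$. For large multisets we correct and sharpen the curse of dimensionality bound of Seo, Loukas and Perraudin: on the unit cube, precision $\delta$ costs exactly $\lceil1/\delta\rceil^d-1$ outputs when $1/\delta$ is not an integer.
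\end{abstract}

\section{Introduction}

A neural network on graphs or point clouds repeatedly compresses a multiset of feature vectors into one vector. Two multisets that receive the same vector cannot be separated by any later layer. It is therefore natural to ask how many outputs an aggregation function needs to be injective, either exactly or up to a precision $\delta$.

Seo, Loukas and Perraudin \cite[Theorem 2.1]{seo} stated that, for multisets of arbitrary size in a domain $D\subset\R^d$, this number is at least $(2\delta)^{-d}\vol(D)/\vol(B)$, with $B$ the unit ball. Later work fixed the number $n$ of elements and determined the answer up to a factor of two: $nd$ outputs are necessary \cite{joshi,amir} and $(2n-1)d$ are sufficient \cite{dym}.

Our first contribution is the sharp form of the bound in \cite{seo}. That bound is false without a regularity hypothesis. For continuous functions we prove it with $\delta$ in place of $2\delta$, up to one output, and we determine the exact answer on the cube.

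Our second and main contribution removes the factor of two in high dimension. For every $n$, at least $(2n-\alpha(n))d-o(d)$ outputs are needed as $d\to\infty$, at a precision that does not depend on $d$. Here $\alpha(n)\le\log_2(n+1)$ is the binary digit sum of $n$. When $n$ is a power of two this matches the upper bound to leading order.

Our third contribution is a bound with no error term. It shows that $nd$ outputs suffice only when $n=1$ or $d\le2$. Both bounds carry over to the width of universal Deep Sets networks.

\subsection{The results in relation to earlier work}

One group of works counts the outputs of injective multiset functions. On a countable alphabet a single output suffices \cite{amir}, which already improves the bounded capacity guarantee for sums in \cite{seo}. For $d=1$, continuous functions need exactly $n$ outputs \cite{wagstaff}. In general, sums with $2nd+1$ outputs can be injective \cite{dg,amir}, and sorting-based functions achieve $(2n-1)d$ \cite{dym}. The best lower bound that we know of in this literature is $nd$, from invariance of domain \cite{joshi,amir}; the gap is recorded in \cite[Table 1]{dym}. Syed, Nambiar and Siegel \cite{syed} recently proved the bound $(n-1)d$ for Deep Sets whose encoder may depend on the target function.

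A second group of works, in topology, supplies our tools. Stiefel--Whitney classes of configuration spaces have been used to obstruct regular and skew embeddings \cite{blz,bcclz}. Nested two-point configurations and the term $n-\alpha(n)$ both appear there. That kind of calculation leads to the bound $nd+(q-d)(n-\alpha(n))$, where $q$ is the least power of two with $q\ge d$. We regard this bound as implicit in those works. It is strong when $d$ is just above a power of two, but it falls back to $nd$ as $d$ approaches the next one. Theorem~\ref{thm:explicit} strengthens it by using multisets with repeated points. Theorem~\ref{thm:main} removes the dependence on the binary expansion of $d$, and for this we replace mod~2 cohomology by Morava $E$-theory.

The closest precedents for that step concern projective spaces. Two-point multisets form the product of $\R^d$ with a cone over $\RP^{d-1}$, and for $n=2$ the asymptotic bound is essentially Davis's non-immersion theorem \cite{davis}. Song and Wilson \cite{sw} treated products of projective spaces. Both use Brown--Peterson cohomology, and the latter also use exponents divisible by a large power of two, as we do. Products of pairs can give at most about $\frac32nd$. To reach $2nd$ one has to handle nested configurations.

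\paragraph{Notation.} Multisets are finite and written $\cX,\cY$. We fix an $\ell_p$-norm $\|\cdot\|$ on $\R^d$, $1\le p\le\infty$, with closed unit ball $B$. We write $\Z_2$ for the $2$-adic integers and $\F_2$ for the field with two elements.

\section{The output size of aggregation functions}

An aggregation function maps multisets to vectors. We compare multisets in the bottleneck distance
\[
\dist\big(\{x_1,\dots,x_n\},\{y_1,\dots,y_n\}\big)=\min_{\pi\in S_n}\max_i\|x_i-y_{\pi(i)}\|,
\]
which is taken to be infinite if the cardinalities differ. Continuity refers to this distance. The following is the notion of \cite{seo}, read as asking for a bijection that moves each element by at most $\delta$.

\begin{definition}[$\delta$-injectivity]
For $\delta\ge0$, an aggregation function $\f$ is $\delta$-injective if $\f(\cX)=\f(\cY)$ implies $\dist(\cX,\cY)\le\delta$.
\end{definition}

\begin{definition}[Output size]
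We let $m_\delta(n,D)$ be the least $m$ for which there is a continuous $\delta$-injective function from the $n$-element multisets in $D$ to $\R^m$. We abbreviate $m_\delta(n,B)$ to $m_\delta(n,d)$.
\end{definition}

No architecture is assumed. A lower bound on $m_\delta$ applies equally to sums, attention and sorting, and to functions that accept multisets of several sizes.

\subsection{A sharp curse of dimensionality}

Some hypothesis such as continuity is needed. For $\delta>0$, partition a bounded domain into finitely many cells of diameter at most $\delta$, and give each cell its own prime. The product of the primes of the elements of $\cX$ is a $\delta$-injective function with a single integer output. Thus \cite[Theorem 2.1]{seo}, which asks only that the outputs be computable numbers, does not hold as stated. (Its proof compares two countably infinite sets.) For continuous functions its conclusion is correct and can be improved.

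\begin{theorem}\label{thm:curse}
Let $D\subset\R^d$ be compact and path-connected, and let $\delta>0$. Let $M$ be the largest number of points of $D$ at pairwise distances greater than $\delta$. Let $N$ be the least number of relatively open sets of diameter at most $\delta$ that cover $D$. For all $n\ge M(M+1)$,
\[
\Big(\frac1\delta\Big)^d\frac{\vol(D)}{\vol(B)}-1\ \le\ M-1\ \le\ m_\delta(n,D)\ \le\ N-1.
\]
In particular, if $D=[0,1]^d$, $p=\infty$ and $1/\delta\notin\Z$, then $m_\delta(n,D)=\lceil1/\delta\rceil^d-1$ for these $n$.
\end{theorem}

Proofs are given in the appendices.

\subsection{Multisets of bounded cardinality}

The exponential cost in Theorem~\ref{thm:curse} requires very large multisets. A node in a graph usually has few neighbors, each with many features. In this regime we use for comparison the theorem of Dym et al.\ \cite{dym} that there is a continuous injective map from the $n$-element multisets in $\R^d$ to $\R^{(2n-1)d}$. It gives
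\begin{equation}\label{eq:upper}
m_\delta(n,d)\le m_0(n,d)\le(2n-1)d .
\end{equation}
Our main result shows that little can be saved, even at coarse precision.

\begin{theorem}\label{thm:main}
For every $n\ge1$ there are constants $C_n,\varepsilon_n>0$ such that, for all $d\ge1$ and all $0\le\delta<(1+\log_2n)^{-2}$,
\[
m_\delta(n,d)\ \ge\ \big(2n-\alpha(n)\big)\,d-C_n\,d^{\,1-\varepsilon_n}.
\]
\end{theorem}

Together with \eqref{eq:upper}, this yields
\[
\lim_{d\to\infty}\frac{m_\delta(n,d)}{d}=2n-1\quad\text{if $n$ is a power of two,}
\qquad
\lim_{n\to\infty}\liminf_{d\to\infty}\frac{m_0(n,d)}{nd}=2 .
\]

The coefficient has a simple meaning. Arrange the $n$ points as the leaves of $\alpha(n)$ complete binary trees. Each leaf can be perturbed in $d$ directions, which accounts for $nd$. At each of the $n-\alpha(n)$ inner nodes, the two subtrees can be rotated around each other until they have traded places. The proof shows that each such rotation costs nearly $d$ further outputs.

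The constants in Theorem~\ref{thm:main} deteriorate quickly with $n$, so we complement it with an explicit bound.

\begin{theorem}\label{thm:explicit}
Let $d\ge3$, $n\ge2$ and $k=\lfloor n/2\rfloor$. Let $q$ be the least power of two with $q\ge d$. Put $s=q-d-1$ if $d<q$, and $s=d-1$ if $d=q$. For all sufficiently small $\delta\ge0$,
\[
m_\delta(n,d)\ \ge\ nd+k\,(q-d+1)+\big(k-\alpha(k)\big)\,s .
\]
\end{theorem}

\paragraph{When $nd$ outputs suffice.} For $d\le2$, the first $n$ real or complex power sums are injective. Hence $m_0(n,d)=nd$ if and only if $n=1$ or $d\le2$. A cloud of an even number $n$ of points in $\R^3$ already needs $4n$ outputs.

\paragraph{An exact value.} Read vectors as polynomials of degree less than $d$. The classical map $\{x,y\}\mapsto(x+y,(x-y)^2)$ is injective and has $3d-1$ outputs. By Theorem~\ref{thm:explicit} this is optimal when $d=2^j+1\ge3$.

\begin{table}[h]
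\centering
\begin{tabular}{llll}
\toprule
dimension & lower bound \cite{joshi,amir} & lower bound here & upper bound \cite{dym}\\
\midrule
any $d\to\infty$ & $nd$ & $(2n-1)d-o(d)$ & $(2n-1)d$\\
$d=2^j+1\ge3$ & $nd$ & $(2n-1)d-2n+3$ & $(2n-1)d$\\
$d=2^j\ge4$ & $nd$ & $(\frac32n-1)d+1$ & $(2n-1)d$\\
\bottomrule
\end{tabular}
\caption{Bounds on $m_0(n,d)$ when $n\ge2$ is a power of two.}
\end{table}

\section{A consequence for neural networks}

A Deep Sets network \cite{zaheer} of width $m$ computes $\rho\big(\sum_{x\in\cX}\varphi(x)\big)$, with $\varphi:D\to\R^m$ and $\rho:\R^m\to\R$ continuous. Since $\varphi$ is trained for one scalar target, the sum need not be injective. Nevertheless, the device of spending one element as a label, which we take from \cite{syed}, transfers our bounds to this setting.

\begin{corollary}\label{cor:sets}
Let $D\subset\R^d$ be compact with nonempty interior. Suppose that networks of width $m$ uniformly approximate every continuous real function on the $(n+1)$-element multisets in $D$. Then $m\ge m_\delta(n,d)$ for every $\delta>0$. In particular, $m$ obeys the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:explicit}.
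\end{corollary}

For $n+1$ elements, the bound of \cite{syed} is $nd$, and width $2(n+1)d+1$ is sufficient \cite{dg}. The corollary shows that the leading constant $2$ cannot be lowered.

\section{Conclusion}

In high dimension, a continuous function that discriminates between multisets needs about twice as many outputs as its input has coordinates. For very large multisets the cost is instead governed by the packing and covering numbers of the domain. Two questions are left open. If $n$ is not a power of two, the leading terms of our bound and of \eqref{eq:upper} differ by $(\alpha(n)-1)d$. For fixed $d\ge3$, we have not determined the growth rate of $m_0(n,d)$ in $n$.

\appendix

\section{Proof of Theorem \ref{thm:curse}}

\paragraph{Lower bound.} We adapt the Borsuk--Ulam proof of the topological Radon theorem. Let $p_1,\dots,p_M\in D$ have pairwise distances greater than $\delta$. By maximality the closed $\delta$-balls around them cover $D$, which gives the volume inequality. Assume $M\ge2$ and choose a path $\gamma:[1,M]\to D$ with $\gamma(j)=p_j$.

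For a probability vector $\mu\in\R^M$, put $c_j=n(\mu_1+\dots+\mu_j)$ and $c_0=0$. Let $\cX(\mu)$ consist of the points
\[
x_l=\gamma\Big(1+\sum_{j=1}^{M-1}\min\{1,\max\{0,l-c_j\}\}\Big),\qquad l=1,\dots,n.
\]
This multiset depends continuously on $\mu$. If $[l-1,l]\subset[c_{j-1},c_j]$, then $x_l=p_j$, and we say that $l$ is assigned to $j$. More than $n\mu_j-2$ indices are assigned to $j$, and none if $\mu_j=0$. At most $M-1$ indices are unassigned.

The vectors $z\in\R^M$ with $\sum_j z_j=0$ and $\sum_j|z_j|=2$ form an $(M-2)$-sphere. Their positive and negative parts $z^\pm$ are probability vectors. If $\f$ is continuous with at most $M-2$ outputs, the Borsuk--Ulam theorem gives a $z$ with $\f(\cX(z^+))=\f(\cX(z^-))$. Choose $j$ with $z_j\ge1/M$. Then $\cX(z^+)$ has more than $n/M-2\ge M-1$ copies of $p_j$, while $\cX(z^-)$ has at most $M-1$ elements within distance $\delta$ of $p_j$. So $\f$ is not $\delta$-injective.

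\paragraph{Upper bound.} We use a continuous version of the Voronoi sum of \cite{seo}. Let $\varphi_1,\dots,\varphi_N$ be a partition of unity subordinate to the cover. Suppose that $\sum_{x\in\cX}\varphi_j(x)=\sum_{y\in\cY}\varphi_j(y)=s_j$ for all $j$. The matrix with entries
\[
\sum_{j:\,s_j>0}\varphi_j(x)\varphi_j(y)/s_j\qquad(x\in\cX,\ y\in\cY)
\]
is doubly stochastic and vanishes where $\|x-y\|>\delta$. By Birkhoff's theorem its support contains a permutation, so $\dist(\cX,\cY)\le\delta$. Since $\sum_j s_j=n$, one output can be dropped.

\paragraph{The cube.} If $1/\delta\notin\Z$ and $k=\lceil1/\delta\rceil$, then $(k-1)\delta<1<k\delta$. Thus $[0,1]$ contains $k$ points at pairwise distances greater than $\delta$, and it is covered by $k$ open intervals of length $\delta$. Taking products gives $k^d\le M\le N\le k^d$. \qed

\section{Proof of Theorem \ref{thm:main}}

We first turn an aggregation function into an equivariant map without zeros. Euler classes convert this map into an ideal membership in a regular local ring. We then transfer the membership to a polynomial ring, where one explicit coefficient decides it.

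\subsection{An equivariant map}

Write $n=\sum_{t=1}^{\alpha}2^{r_t}$ with $\alpha=\alpha(n)$. Put $r=\lfloor\log_2n\rfloor$ and $h=1+\sum_tr_t$. Let $V_t=\F_2^{r_t}$, let $\Omega$ be the disjoint union of the $V_t$, and let
\[
G=V_1\times\dots\times V_\alpha\times\F_2\cong\F_2^h .
\]
Each $V_t$ acts on $\Omega$ by translating its own block. Let $\chi_{t,j}$ be the sign character of the $j$-th coordinate of $V_t$, and $\sigma$ that of the last factor of $G$. Let $\Gamma_{t,j}$ be the group generated by $\chi_{t,1},\dots,\chi_{t,j}$. We view characters as complex one-dimensional representations.

Fix an integer $1\le a\le d/2$ and identify $\C^a$ with a real subspace of $\R^d$. For $1\le j\le r_t$, let $W_{t,j}$ be the space of functions $V_t\to\C^a$ that depend only on the first $j$ coordinates and change sign when the $j$-th is flipped. Let $W_0$ be the space of all functions $\Omega\to\C^a$, with the last factor of $G$ acting by $-1$. As representations of $G$,
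\begin{equation}\label{eq:reps}
W_{t,j}=\bigoplus_{\chi\in\Gamma_{t,j-1}}(\chi_{t,j}\chi)^{\oplus a},
\qquad
W_0=\bigoplus_t\bigoplus_{\chi\in\Gamma_{t,r_t}}(\sigma\chi)^{\oplus a}.
\end{equation}
Let $S$ be the product of the unit spheres of these $h$ spaces, for the invariant norm $\max_\omega\|w(\omega)\|$.

\begin{lemma}\label{lem:map}
There is a complex representation $U$ of $G$, depending only on $n$ and having no trivial summand, with the following property. If $\delta<(r+1)^{-2}$ and $2b\ge m_\delta(n,d)$, then there is a continuous equivariant map $S\to\sigma^{\oplus b}\oplus U$ without zeros.
\end{lemma}

\begin{proof}
After rescaling, we have a continuous $\f$ with values in $\C^b$, defined on the $n$-element multisets in $(r+1)^2B$, that separates multisets at distance at least $1$. Choose points $c_1,\dots,c_\alpha$ on a line through the origin, with spacing $2(r+1)$ and symmetric about the origin. Since $\alpha\le r+1$, we have $\|c_t\|\le r(r+1)$. For $((w_{t,j}),v)\in S$, define
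\[
z(\omega)=c_t+\sum_{j=1}^{r_t}w_{t,j}(\omega)\quad(\omega\in V_t),
\qquad
\cX^\pm=\{z(\omega)\pm\tfrac12v(\omega):\omega\in\Omega\}.
\]
These multisets lie in $(r+1)^2B$. The groups $V_t$ preserve both, and the last factor of $G$ exchanges them. So $\f(\cX^+)-\f(\cX^-)$ is an equivariant map to $\sigma^{\oplus b}$.

For each $t$ and each nonzero $u\in V_t$, take as a further component the function $\omega\mapsto\|z(\omega+u)-z(\omega)\|$ on $V_t$, minus its mean. This is an equivariant map to the space of mean-zero complex functions on $V_t$. Let $U$ be the direct sum of these spaces.

Suppose that the $U$-component vanishes, so that $\|z(\omega+u)-z(\omega)\|$ does not depend on $\omega\in V_t$. Let $j$ be the position of the first nonzero coordinate of $u$, and choose $\omega_0$ with $\|w_{t,j}(\omega_0)\|=1$. Average $z(\omega+u)-z(\omega)$ over all $\omega$ that agree with $\omega_0$ in the first $j$ coordinates. The terms $w_{t,l}$ cancel for $l<j$ and average to zero for $l>j$. The average is therefore $-2w_{t,j}(\omega_0)$, and so $\|z(\omega+u)-z(\omega)\|\ge2$ for all $\omega$. Points $z(\omega)$ from different blocks are also at distance at least $2$.

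Now choose $\omega$ with $\|v(\omega)\|=1$. The point $z(\omega)+\frac12v(\omega)$ is at distance at least $1$ from every element of $\cX^-$. Hence $\f(\cX^+)\ne\f(\cX^-)$.
\end{proof}

\subsection{Euler classes}

Let $E$ be the Morava $E$-theory of a formal group of height $h$ over $\F_2$. It is a multiplicative, $2$-periodic, complex oriented cohomology theory with $E^0=\Z_2[[u_1,\dots,u_{h-1}]]$ and $E^1=0$. Complex vector bundles thus have Euler classes in degree $0$. These are multiplicative under direct sums, vanish when there is a section without zeros, and appear in Gysin sequences. Write $+_F$ for the formal group law and $[2](x)=x+_Fx$.

Let $A=E^0(BG)$, and let $x_\chi\in A$ be the Euler class of a character $\chi$, so that $x_{\chi\chi'}=x_\chi+_Fx_{\chi'}$. Put $x_{t,j}=x_{\chi_{t,j}}$ and $y=x_\sigma$. We also list these $h$ classes as $x=(x_1,\dots,x_h)$. We use two published facts.
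\begin{enumerate}
\item[(F1)] $E^1(BG)=0$, and $A=E^0[[x]]/([2](x_1),\dots,[2](x_h))$ is finite and free over $E^0$ \cite[Section 5]{hkr}.
\item[(F2)] The ring $A$ has a quotient $R$, the ring of Drinfeld level structures on the $2$-torsion, which is finite and flat over $E^0$. It is a complete regular local ring of dimension $h$, with residue field $\F_2$ and maximal ideal $\fm=(x_1,\dots,x_h)$ \cite[Proposition 4.3]{drinfeld}, \cite[Section 7]{strickland}.
\end{enumerate}
In particular, $R$ is a domain in which $2\ne0$, and its associated graded ring is $\F_2[x]$. Orders and leading forms in $R$ refer to the powers of $\fm$. Let $\eta\ge1$ be the order of $2$; it depends only on $n$. For $\chi\neq1$, the leading form of $x_\chi$ is the nonzero linear form $\bar\chi$ corresponding to $\chi$. Since $x_\chi\ne0$ and $0=[2](x_\chi)=x_\chi(2+x_\chi(\cdots))$, the element $x_\chi$ divides $2$ in $R$.

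By \eqref{eq:reps}, the Euler classes of $W_{t,j}$ and $W_0$ are $N_{t,j}^a$ and $N_0^a$, where
\[
N_{t,j}=\prod_{\chi\in\Gamma_{t,j-1}}x_{\chi_{t,j}\chi},
\qquad
N_0=\prod_t\prod_{\chi\in\Gamma_{t,r_t}}x_{\sigma\chi}.
\]
Define homogeneous integer polynomials recursively by $F_{t,0}(T)=T$ and
\begin{equation}\label{eq:g}
g_{t,j}=F_{t,j-1}(x_{t,j}),\qquad
F_{t,j}=F_{t,j-1}\cdot(F_{t,j-1}-g_{t,j}),\qquad
g_0=\prod_tF_{t,r_t}(y).
\end{equation}
By induction on $j$, the reduction of $F_{t,j}(T)$ mod $2$ is additive in $T$ and equals $\prod_{\chi\in\Gamma_{t,j}}(T+\bar\chi)$. (This is the usual recursion for the M\`ui invariants.) So the reductions of the $g$'s are the leading forms of the $N$'s. These reductions form a triangular system whose only zero over $\overline{\F}_2$ is the origin, and hence a regular sequence in $\F_2[x]$. It follows that the $N$'s, and their $a$-th powers, are a system of parameters of $R$, and so a regular sequence. We write $(N^a)$ and $(g^a)$ for the ideals generated by the $h$ respective $a$-th powers.

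The next lemma is an analogue for $E$ of the computation of the Fadell--Husseini index of a product of spheres \cite{fh}. Some care is needed because $A$ has zero divisors.

\begin{lemma}\label{lem:euler}
There is an integer $C\ge0$, depending only on $n$, such that the existence of the map in Lemma~\ref{lem:map} implies $2^Cy^b\in(N^a)$ in $R$.
\end{lemma}

\begin{proof}
By (F1), $A$ is the coordinate ring of a finite flat commutative group scheme of $2$-power order. So $A[1/2]$ is \'etale over the regular ring $E^0[1/2]$, and is therefore a finite product of domains. The kernel $I$ of $A\to R$ is a minimal prime not containing $2$, so $R[1/2]$ is one of the factors. Clearing the denominator of its idempotent gives $\kappa\in A$ with $\kappa I=0$ whose image in $R$ is a power of $2$.

List the spheres of $S$ as $S_1,\dots,S_h$ and the corresponding Euler classes as $e_1,\dots,e_h$. Let $H_j$ be the $A$-module $E^0\oplus E^1$ of the space $EG\times_G(S_1\times\dots\times S_j)$. We construct $A$-linear maps $\rho_j:H_j\to R/(e_1,\dots,e_j)$ such that
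\[
\rho_j(1)=\kappa^{s_j}\ \text{ for some }s_j\le3^j,
\qquad
\kappa^{3^j}\ker\rho_j=0 .
\]
Take $\rho_0$ to be the quotient map $A\to R$. Given $\rho_j$, put $e=e_{j+1}$ and consider the Gysin sequence
\[
H_j\xrightarrow{\ e\ }H_j\xrightarrow{\ \pi\ }H_{j+1}\xrightarrow{\ \partial\ }H_j\xrightarrow{\ e\ }H_j .
\]
Let $\beta\in H_{j+1}$. Then $e\rho_j(\partial\beta)=0$, so $\rho_j(\partial\beta)=0$ by regularity, and $\kappa^{3^j}\partial\beta=0$. Thus $\kappa^{3^j}\beta=\pi(\beta')$ for some $\beta'$, unique modulo $eH_j$. Define $\rho_{j+1}(\beta)=\rho_j(\beta')\bmod e$. Then $s_{j+1}=s_j+3^j\le 3^{j+1}$.

If $\rho_{j+1}(\beta)=0$, then $\rho_j(\beta')$ is the image of $e\lambda$ for some $\lambda\in A$. So $\kappa^{s_j}\beta'-e\lambda\cdot1$ lies in $\ker\rho_j$. Multiplying by $\kappa^{3^j}$ and applying $\pi$ gives $\kappa^{2\cdot3^j+s_j}\beta=0$. This completes the induction.

The map of Lemma~\ref{lem:map} is a section without zeros of a bundle over $EG\times_GS$. Its Euler class $y^be(U)\cdot1$ therefore vanishes in $H_h$. Applying $\rho_h$ gives $\kappa^{s_h}e(U)y^b\in(N^a)$. As $U$ is a sum of nontrivial characters, $e(U)$ divides $2^{\dim U}$ in $R$. Neither $\kappa$ nor $U$ depends on $a$, $b$ or $d$.
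\end{proof}

\subsection{Transfer to a polynomial ring}

We have no explicit formula for the $N$'s. However, when the exponents are highly divisible by $2$, only their leading forms matter.

\begin{lemma}\label{lem:lift}
Let $c\ge1$ and $K\ge(\eta+1)(C+c)$ be integers, and let $a,b$ be positive multiples of $2^K$. If $2^Cy^b\in(N^a)$ in $R$, then $y^b\in(2^c)+(g^a)$ in the polynomial ring $\Z_2[x]$.
\end{lemma}

\begin{proof}
Index the $N$'s and $g$'s by $j=1,\dots,h$.

\emph{Step 1: replacing $N$ by $g$.} Suppose that $u,v\in R$ have order $o$ and that $u-v$ has order at least $o+l$, with $l\ge1$. Then $u^k-v^k$ has order at least $ko+l$ for each $k\ge1$. Moreover, $u^2-v^2=(u-v)(2v+(u-v))$ has order at least $2o+l+1$. Since $2^K$ divides $a$, we obtain
\[
N_j^a-g_j^a\in\fm^{\,a\deg g_j+K+1}.
\]
Write $2^Cy^b=\sum_j\lambda_jN_j^a$. We may assume that every summand has order at least $b$. Otherwise the terms of least order give a homogeneous syzygy of the leading forms of the $N_j^a$. These form a regular sequence, so the syzygy is a combination of Koszul relations, and subtracting lifts of those relations raises the least order. It follows that
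\begin{equation}\label{eq:window}
2^Cy^b\in(g^a)+\fm^{b+K+1}\quad\text{in }R.
\end{equation}

\emph{Step 2: leaving $R$.} In $R$, expand $2=\theta(x)$ as a power series with coefficients in $\{0,1\}$. Its lowest homogeneous part $\theta_\eta$ has degree $\eta$. The surjection $\Z_2[[x]]/(2-\theta)\to R$ is an isomorphism, since both rings are regular local of dimension $h$. Consider the graded ring
\[
Q=\Z_2[x]\big/\big((g^a)+(x)^{b+K+1}\big).
\]
It has no $2$-torsion. Indeed, $g_1^a,\dots,g_h^a,2$ is a system of parameters of $\Z_2[[x]]$, hence a regular sequence, and truncation only discards graded summands.

By \eqref{eq:window}, $2^Cy^b\in(2-\theta)Q$. As $\theta$ is nilpotent in $Q$, the element
\[
2^Cy^b(2-\theta)^{-1}=2^Cy^b\sum_{l\ge0}\theta^l/2^{l+1}
\]
of $Q[1/2]$ lies in $Q$. Put $k=C+c-1$, so that $k\eta\le K$. The component of degree $b+k\eta$ is $2^{-c}y^bP$, where $P$ is the part of degree $k\eta$ of $\sum_{l\le k}2^{k-l}\theta^l$. Hence
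\begin{equation}\label{eq:P}
y^bP\in(2^c)+(g^a)\ \text{ in }\Z_2[x],
\qquad
P\equiv\theta_\eta^k\not\equiv0\pmod2 .
\end{equation}

\emph{Step 3: removing $P$.} Let $\ell=2^{K-c+1}$, which exceeds $k\eta$. Every integer polynomial $u$ satisfies $u^\ell\equiv u(x_1^\ell,\dots,x_h^\ell)$ mod $2$. Squaring $c-1$ times gives
\[
u^{2^K}\equiv u(x_1^\ell,\dots,x_h^\ell)^{2^{c-1}}\pmod{2^c}.
\]
So, modulo $2^c$, the polynomials $y^b$ and $g_j^a$ lie in the subring $(\Z/2^c)[x_1^\ell,\dots,x_h^\ell]$. The ring $(\Z/2^c)[x]$ is free over this subring, on the monomials with all exponents less than $\ell$. Every monomial of $P$ belongs to this basis, and one of them has an odd coefficient. Taking the coordinate of that monomial in \eqref{eq:P} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:coef}
Suppose that $y^b\in(2^c)+(g^a)$ in $\Z_2[x]$. Let $0\le i<a$, and suppose that $2^c$ does not divide
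\[
\gamma=\prod_{t=1}^\alpha\ \prod_{k=0}^{r_t-1}\binom{2^k(a+i)-1}{i}.
\]
Then $b\ge na+(n-\alpha)i$.
\end{lemma}

\begin{proof}
Replace each $g_{t,j}$ in the recursion for $F_{t,j}$ in \eqref{eq:g} by a new variable $z_{t,j}$. Then $F_{t,j}(y)$ and $g_0$ lie in $\Z_2[z,y]$. We recover $\Z_2[x]$ from $\Z_2[z,y]$ by adjoining the $x_{t,j}$ subject to the monic equations $F_{t,j-1}(x_{t,j})=z_{t,j}$. So $\Z_2[x]$ is free over $\Z_2[z,y]$, with a basis containing $1$. Taking the coordinate of $1$ shows that $g_0^a$ divides $y^b$ in $\Lambda[y]$, where $\Lambda=(\Z/2^c)[z]/(z_{t,j}^a:t,j)$.

The variables $z$ are nilpotent in $\Lambda$, so each $F_{t,j}=F_{t,j}(y)$ is a unit in $\Lambda[y,y^{-1}]$. In this ring $y^bg_0^{-a}$ has no negative powers of $y$. For $e\ge1$,
\[
F_{t,j}^{-e}=\sum_{l\ge0}\binom{e+l-1}{l}\,z_{t,j}^l\,F_{t,j-1}^{-(2e+l)},
\]
and $F_{t,j-1}$ involves only $y$ and $z_{t,1},\dots,z_{t,j-1}$. Starting from $e=a$, extract the coefficient of $z_{t,j}^i$ for $j=r_t,\dots,1$ in turn. After $k$ steps the exponent is $e=2^k(a+i)-i$. The coefficient of $\prod_{t,j}z_{t,j}^i$ in $y^bg_0^{-a}$ is therefore $\gamma\,y^{\,b-na-(n-\alpha)i}$. It is nonzero, so its exponent is nonnegative.
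\end{proof}

\subsection{Choice of parameters}

We may assume that $d$ is large in terms of $n$, since the remaining cases are absorbed by $C_n$. Put
\[
\varepsilon_n=\frac1{2(\eta+1)h},\quad
L=\lfloor\log_2(nd)\rfloor,\quad
K=L-\lfloor\varepsilon_nL\rfloor,\quad
c=(h-1)(L-K)+1 .
\]
Then $2^K\le2(nd)^{1-\varepsilon_n}$. Also $K\ge3L/4$ and $(\eta+1)(C+c)\le(\eta+1)(C+1)+L/2$. So $K\ge(\eta+1)(C+c)$ for large $d$.

Let $a$ be the largest multiple of $2^K$ with $2a\le d$; it is positive for large $d$. Put $i=a-2^K$. Let $b$ be the least positive multiple of $2^K$ with $2b\ge m_\delta(n,d)$. Lemmas~\ref{lem:map}, \ref{lem:euler} and~\ref{lem:lift} give $y^b\in(2^c)+(g^a)$.

By Kummer's theorem, the $2$-adic valuation of $\binom ui$ is the number of carries in the binary addition of $i$ and $u-i$. In each of the $h-1$ factors of $\gamma$ we have $u<nd<2^{L+1}$, and the lowest $K$ digits of $i$ vanish. Carries can then arise only from positions $K,\dots,L-1$. Thus $\gamma$ has valuation at most $(h-1)(L-K)<c$, and Lemma~\ref{lem:coef} applies. Since $2a>d-2^{K+1}$ and $2i>d-2^{K+2}$,
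\[
m_\delta(n,d)\ \ge\ 2b-2^{K+1}\ \ge\ 2na+2(n-\alpha)i-2^{K+1}\ \ge\ (2n-\alpha)d-8n\,2^K .
\]
The last term is at most $16n(nd)^{1-\varepsilon_n}$, which proves the theorem. \qed

\section{Proof of Theorem \ref{thm:explicit}}

In this section, homology and cohomology have coefficients in $\F_2$. For a space $Y$ with a free involution $\tau$, let $w\in H^1(Y/\tau)$ be the class of the double cover. The \emph{height} of $Y$ is the supremum of the $e$ with $w^{e-1}\ne0$. It cannot decrease along an equivariant map.

Suppose that $Y$ has height at least $e\ge2$. Every mod $2$ homology class is represented by a closed smooth manifold \cite{thom}. So there is a closed $(e-1)$-manifold $P$ with a free involution and an equivariant map to $Y$, such that $\langle w^{e-1},[P/\tau]\rangle=1$. We call $P$ an \emph{$e$-witness}. The classifying map $P/\tau\to\RP^{e-1}$ lifts to an equivariant map $P\to S^{e-1}$ of odd degree, which we may take to be smooth.

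Let $Y_n$ be the space of ordered pairs of distinct $n$-element multisets in $\R^d$, with $\tau$ exchanging the two. Let $H(n)$ be its height. A witness is compact, so after rescaling its image consists of pairs in $B$ at distance greater than some $\delta_0>0$. For $\delta\le\delta_0$, a continuous $\delta$-injective $\f$ gives the equivariant map $\f(\cX)-\f(\cY)$ from the witness to $\R^m\setminus\{0\}$, which has height $m$. Hence it suffices to prove the stated bound for $H(n)$. The pairs $(\{u\},\{-u\})$ with $u\in S^{d-1}$ show that $H(1)\ge d$.

\begin{lemma}\label{lem:double}
Let $2\le e\le H(n)$ and $2\le e'\le H(n')$.
\begin{enumerate}
\item[(a)] $H(n+n')\ge e+e'$.
\item[(b)] If $0\le i<d$ and $\binom{e+i-1}{i}$ is odd, then $H(2n)\ge2e+i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the standard join argument for van Kampen obstructions. Take witnesses $P,P'$ whose multisets lie in the open Euclidean unit ball, and a Euclidean unit vector $u$. Suppose that $p\in P$ and $p'\in P'$ map to $(\cX,\cY)$ and $(\cX',\cY')$. Send the point $\lambda p+(1-\lambda)p'$ of the join $P*P'$ to
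\begin{equation}\label{eq:join}
\Big((u+\lambda\cX)\cup(-u+(1-\lambda)\cX'),\ \ (u+\lambda\cY)\cup(-u+(1-\lambda)\cY')\Big),
\end{equation}
keeping multiplicities. The clusters around $u$ and $-u$ are disjoint, and the two multisets differ in at least one of them. So this is an equivariant map to $Y_{n+n'}$.

The join is a mod $2$ cycle. It maps equivariantly to $S^{e-1}*S^{e'-1}=S^{e+e'-1}$, and a generic point has an odd number of preimages. The map on quotients therefore has mod $2$ degree one, and the join has height $e+e'$.

(b) Take $P'=P$ and let $u$ range over $S^i\subset\R^d$. The pair \eqref{eq:join} is unchanged if we negate $u$ and exchange the two factors of the join. So the quotient $Z$ of $S^i\times(P*P)$ by this symmetry maps equivariantly to $Y_{2n}$.

As in (a), $Z$ maps with odd degree to the corresponding quotient of $S^i\times S(\R^e\oplus\R^e)$. This is the sphere bundle of a vector bundle $\xi$ over $\RP^i$, the sum of $e$ trivial and $e$ tautological lines, and $\tau$ acts on it as the fiberwise antipode. By the projective bundle formula, $w^{2e+i-1}$ evaluates on the projectivization of $\xi$ to the dual Stiefel--Whitney number $\langle\bar w_i(\xi),[\RP^i]\rangle$. This number is the coefficient of $T^i$ in $(1+T)^{-e}$, which is $\binom{e+i-1}i$ mod $2$.
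\end{proof}

The next lemma gains one output from the singularity where two points collide. Closely related cohomology calculations for symmetric squares of projective spaces appear in \cite{gonzalez}; we give a direct argument.

\begin{lemma}\label{lem:two}
If $d\ge3$, then $H(2)\ge d+q+1$.
\end{lemma}

\begin{proof}
Let $Y^0\subset Y_2$ consist of the pairs $(\{u,-u\},\{v,-v\})$ with $u\ne\pm v$. It suffices to show that $Y^0$ has height at least $q+1$. Indeed, the join of $S^{d-1}$ with a $(q+1)$-witness then has height $d+q+1$. It maps to $Y_2$ by
\[
\lambda z+(1-\lambda)(\cX,\cY)\ \mapsto\ \big(\lambda z+(1-\lambda)\cX,\ -\lambda z+(1-\lambda)\cY\big),
\]
since the two means differ when $\lambda>0$.

Put $i=q-d$, so that $0\le i\le d-2$. Choose coordinate subspaces $L_1,L_2$ of dimensions $i+2$ and $d-1$ that span $\R^d$. Their intersection $L_0$ has dimension $i+1$. Let $P=(S(L_0)\times S^{d-1})/\pm$, with the involution $(a,b)\mapsto(a,-b)$. Map $P$ equivariantly to $Y^0$ by solving $u+v=a$, $u-v=b$. We have $P/\tau=\RP^i\times\RP^{d-1}$, and $w$ is the sum of the two tautological classes. Hence $\langle w^{q-1},[P/\tau]\rangle=\binom{q-1}i\equiv1$.

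Suppose that $w^q=0$ on $Y^0/\tau$. By the Gysin sequence, $w^{q-1}$ is the transfer of a class $\zeta\in H^{q-1}(Y^0)$, and then $\langle\zeta,[P]\rangle=1$. We reach a contradiction by showing that $P$ bounds in $Y^0$.

Let $J$ be the unit sphere of pairs $(u,v)\in L_1\oplus L_2$, modulo independent sign changes of $u$ and $v$. Then $J=\RP^{i+1}*\RP^{d-2}$. Both factors are closed manifolds of positive dimension, so $J$ is a mod $2$ cycle of dimension $q$. The locus $u=\pm v$ lies where $u$ and $v$ are nonzero, and $J$ is a manifold there. Remove a thin open tube around this locus. What remains is a chain in $Y^0$ whose boundary is the boundary of the tube.

Let $\pi$ be the orthogonal projection onto $L_0$. The map $(u,v)\mapsto(a,b)=(\pi(u+v),u-v)$ is a linear isomorphism $L_1\oplus L_2\to L_0\oplus\R^d$. The boundary of the tube is the set $\{\|b\|_2=\epsilon\}$ in the sphere, modulo the overall sign, and normalizing $a$ and $b$ identifies it with $P$. On this set, deform $u+v$ linearly to $\pi(u+v)$ while keeping $u-v$ fixed, and then rescale both vectors to unit length. Neither vector vanishes along the way. This is a homotopy in $Y^0$ to our map from $P$, so $[P]=0$ in $H_{q-1}(Y^0)$.
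\end{proof}

To finish, put $e_0=d+q+1$ and $e_{j+1}=2e_j+s$. Since $s\equiv-d-1\pmod q$, every $e_j$ is congruent to $d+1$, and $e_j+s-1\equiv-1\pmod q$. As $0\le s<d\le q$, Lucas's theorem shows that $\binom{e_j+s-1}{s}$ is odd. Lemmas~\ref{lem:two} and~\ref{lem:double}(b) now give
\[
H(2^{j+1})\ \ge\ e_j\ =\ 2^{j+1}d+2^j(q-d+1)+(2^j-1)s .
\]
Using Lemma~\ref{lem:double}(a), add these bounds over the powers $2^j$ in the binary expansion of $k$, and add $H(1)\ge d$ if $n$ is odd. The result is $H(n)\ge nd+k(q-d+1)+(k-\alpha(k))s$. \qed

\section{Proof of Corollary \ref{cor:sets}}

After translating and rescaling, we may assume that $B$ lies in the interior of $D$. Fix $\delta>0$. Choose a $\delta/4$-net $\cZ_1,\dots,\cZ_N$ in the compact space of $n$-element multisets in $B$, and distinct labels $p_1,\dots,p_N\in D\setminus B$. The sets $\{\cX\cup\{p_j\}:\cX\subset B,\ |\cX|=n\}$ are compact and pairwise disjoint. By Tietze's theorem there is a continuous target $g$ with $g(\cX\cup\{p_j\})=\dist(\cX,\cZ_j)$ on them.

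Take a network of width $m$, with encoder $\varphi$, that approximates $g$ within $\delta/4$. Suppose that $\cX$ and $\cY$ are $n$-element multisets in $B$ with the same sum of $\varphi$. The network then agrees on $\cX\cup\{p_j\}$ and $\cY\cup\{p_j\}$, so
\[
|\dist(\cX,\cZ_j)-\dist(\cY,\cZ_j)|\le\delta/2\quad\text{for all }j.
\]
Choosing $\cZ_j$ within $\delta/4$ of $\cX$ gives $\dist(\cX,\cY)\le\delta$. The sum of $\varphi$ is thus $\delta$-injective, and $m\ge m_\delta(n,d)$. \qed

\end{document}
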